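# Minimax Robust Estimation of Monotone Association Between Two Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum association estimators search for the projections $\alpha^tX$ and $\beta^tY$ of two random vectors, of dimensions $p$ and $q$, with the largest rank correlation. Their weighting vectors have unbounded influence functions. We construct a rank-based estimator of the same vectors that has no tuning parameter. We assume that the two projections have continuous distributions and satisfy a condition of monotone dependence with strength $\lambda$. If an adversary replaces a fraction $\varepsilon$ of the $n$ observations, then with high probability the error in Kendall distance is at most a universal constant times $\{\sqrt{(p+q)/n}+\varepsilon\}/\lambda$. The bound has no logarithmic factor, and it requires neither moments, nor a density, nor symmetry of $X$ or $Y$. A matching minimax lower bound holds for $\lambda\le1/18$. The condition covers the transformation model with an arbitrary error distribution and a bounded index density. It also covers arbitrary margins whose two projections are linked by a normal copula, and regular elliptical distributions with one nonzero canonical correlation. The estimator is defined by an exhaustive search, and no fast algorithm is claimed.

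**Keywords:** Adversarial contamination; Kendall distance; Minimax rate; Projection pursuit; Transformation model.

## 1. Introduction

Kendall's $\tau$ measures monotone association between two scalar variables. Alfons, Croux, and Filzmoser (2017) carried it over to random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ by projection pursuit. Their *weighting vectors* are

$$(\alpha,\beta)=\operatorname*{argmax}_{\|a\|=\|b\|=1}\tau(a^tX,b^tY).\tag{1}$$

We take $p\ge\max(q,2)$ throughout. For $q=1$, the sample version of (1) is the estimator of Han (1987) for the transformation model

$$F(Y)=\alpha^tX+e,\tag{2}$$

in which both the increasing function $F$ and the distribution of $e$ are unknown.

Ranks are used in (1) to resist outliers and to avoid distributional assumptions. Neither aim has been fully met. The robustness theory of Alfons, Croux, and Filzmoser (2017) assumes elliptical symmetry and concerns infinitesimal contamination. They left the maximum bias as an open problem. They also found that the weighting vectors have unbounded influence functions. Hence, even at the normal distribution, the bias of (1) under a fraction $\varepsilon$ of outliers is not bounded by any multiple of $\varepsilon$.

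This article shows that both aims can be met by one estimator. We assume monotone dependence of strength $\lambda$ along one pair of continuously distributed projections, as defined in Section 3. The error is the probability that an estimated projection puts two new observations in a different order than the true projection does. We prove that it is of order at most

$$\frac1\lambda\left(\sqrt{\frac{p+q}{n}}+\varepsilon\right).\tag{3}$$

The outliers may be placed in both $X$ and $Y$ after inspection of the sample. The estimator does not use $\varepsilon$ or $\lambda$, and the constant does not depend on the dimensions or on the marginal distributions. For $\lambda\le1/18$, no estimator improves the order of (3), truncated at one, even if both margins are known to be standard normal.

The construction starts from the way (1) compares two candidates. Only the pairs of observations that the candidates order differently enter the comparison. When the candidates are close there are few such pairs, and a few leverage points can take part in most of them. We weight these pairs so that every observation carries total weight at most one. The weights depend only on which pairs are in dispute, so no scatter matrix is needed. The main mathematical step shows that all the weights an adversary can induce form a set of complexity $\sqrt{p+q}$, whatever the design.

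Earlier results cover parts of (3). For uncontaminated data and $q=1$, Sherman (1993) proved asymptotic normality of Han's estimator. Fan et al. (2020) obtained the rate $\sqrt{p/n}$ under smoothness and moment conditions. Ma and Cai (2025) gave finite-sample bounds, with logarithmic factors, under conditions on the conditional densities of the design. Clémençon, Lugosi, and Vayatis (2008) studied the excess risk of related ranking rules. The semiparametric canonical correlation methods of Yoon, Carroll, and Gaynanova (2020) and Bryan, Niles-Weed, and Hoff (2021) relax the margins within a latent normal model.

Under contamination, rates linear in $\varepsilon$ are known for elliptical scatter matrices (Chen, Gao, and Ren 2018) and for linear regression (Gao 2020). For single-index models with a known, possibly nonmonotone link and normal covariates, Das, Chatterjee, and Batra (2026) gave a fast algorithm with error of order $\sqrt\varepsilon$. Li and Neykov (2026) treated general regression classes in $L_2$ loss, with known $\varepsilon$ and with tail conditions. We know of no earlier bound of the form (3) for an unknown transformation and an unrestricted design, even for $q=1$.

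Our model concerns a single pair of directions. We make no claim for elliptical distributions with several nonzero canonical correlations.

## 2. Definitions and Basic Properties

The parameter $\theta=(a,b)$ ranges over $\Theta=\mathcal A\times\mathcal B$, where $\mathcal A\subset\mathbb R^p$ and $\mathcal B\subset\mathbb R^q$ are closed sets of unit vectors. We treat two cases together. In the *two-sided case*, both sets are closed under a change of sign. In the *regression case*, $q=1$ and $\mathcal B=\{1\}$.

Let $\nu\ge1$ bound the Vapnik–Chervonenkis (VC) dimension of the half-spaces $\{x:a^tx>c\}$, with $a\in\mathcal A$ and $c\in\mathbb R$, and that of the corresponding class for $\mathcal B$. We can always take $\nu=p+1$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1. Kendall Distance

Let $(X',Y')$ be an independent copy of $(X,Y)$. Write

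$$s_a(x,x')=\operatorname{sign}\{a^t(x-x')\},\qquad s_b(y,y')=\operatorname{sign}\{b^t(y-y')\},$$

with $\operatorname{sign}(0)=0$. We omit the arguments when they are clear. The Kendall distance is

$$d_X(a,a')=\tfrac12E|s_a(X,X')-s_{a'}(X,X')|.$$

Define $d_Y$ likewise, and put $d(\theta,\theta')=d_X(a,a')+d_Y(b,b')$. The loss at the true value $\theta_0=(\alpha,\beta)$ is

$$L(\theta)=\min\{d(\theta,\theta_0),\,d(-\theta,\theta_0)\}$$

in the two-sided case, and $L(\theta)=d_X(a,\alpha)$ in the regression case.

The population midrank of $a^tx$ is $U_a(x)=\{1+Es_a(x,X')\}/2$. Jensen's inequality gives

$$E|U_a(X)-U_{a'}(X)|\le d_X(a,a'),\tag{4}$$

a population form of an inequality of Diaconis and Graham (1977). Thus our loss controls Spearman's footrule between the estimated and true rankings. If $X$ is elliptical with a density, then $\pi d_X(a,a')$ is the angle between $a$ and $a'$ in the inner product given by the scatter matrix.

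### 2.2. Weights for Disputed Pairs

Let $A$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal, and let $g\in(0,\infty)^n$. Define $m=m(A,g)\in(0,\infty)^n$ and the matrix $w=w(A,g)$ by

$$m_i=g_i+\frac1n\sum_jA_{ij}\frac{m_i}{m_i+m_j},\qquad w_{ij}=\frac{A_{ij}}{n(m_i+m_j)}.\tag{5}$$

There is exactly one solution. Indeed, the equations for $m$ are the stationarity conditions of

$$\sum_i(m_i-g_i\log m_i)-\frac1n\sum_{i<j}A_{ij}\log(m_i+m_j),$$

which is strictly convex and has compact sublevel sets in $(0,\infty)^n$. From (5), we have $g_i\le m_i\le g_i+1$ and

$$\frac{g_i}{m_i}+\sum_jw_{ij}=1,\qquad \frac1n\sum_im_i=\frac1n\sum_ig_i+\frac1{2n^2}\sum_{i,j}A_{ij}.\tag{6}$$

In particular, every row sum of $w$ is at most one.

When $A$ marks the disputed pairs, $m_i$ measures the leverage of observation $i$. Each dispute is charged to its two members in proportion to their leverages. Equations of this form occur in paired comparisons (Zermelo 1929) and in maximum entropy graph models (Hillar and Wibisono 2013). Pair weights were used to bound influence in linear rank regression by Naranjo and Hettmansperger (1994). Matchings of wrongly ordered pairs are a standard device in monotonicity testing (Berman, Raskhodnikova, and Yaroslavtsev 2014).

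### 2.3. The Estimator

Take data $(x_i,y_i)$, $i=1,\dots,n$, and two candidates $\theta=(a,b)$ and $\theta'=(a',b')$. Put

$$A_{ij}=\tfrac12|s_a-s_{a'}|(x_i,x_j),\qquad B_{ij}=\tfrac12|s_b-s_{b'}|(y_i,y_j),$$

and let

$$h=\hat d(\theta,\theta')=n^{-2}\sum_{i,j}(A_{ij}+B_{ij}).$$

If $h>0$, set $m=m(A,h\mathbf 1)$ and $m^*=m(B,h\mathbf 1)$, and define

$$T(\theta,\theta')=\frac1{2n^2}\sum_{i<j}\left\{\frac{(s_a-s_{a'})(s_b+s_{b'})}{m_i+m_j}+\frac{(s_a+s_{a'})(s_b-s_{b'})}{m^*_i+m^*_j}\right\},\tag{7}$$

where all signs are evaluated at the pair $(i,j)$. If $h=0$, set $T=0$. Then $T(\theta',\theta)=-T(\theta,\theta')$. Note the identity

$$2(s_as_b-s_{a'}s_{b'})=(s_a-s_{a'})(s_b+s_{b'})+(s_a+s_{a'})(s_b-s_{b'}).\tag{8}$$

It shows that (7) without its denominators is proportional to a difference of sample Kendall correlations. That difference is the comparison made by (1).

We combine the comparisons as in the test-based estimators of Birgé (2006). Define

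$$r(\theta)=\max\{\hat d(\theta,\theta'):\ \theta'\in\Theta,\ \hat d(\theta,\theta')\le1,\ T(\theta,\theta')\le0\},$$

and let

$$\hat\theta=(\hat\alpha,\hat\beta)\in\operatorname*{argmin}_{\theta\in\Theta}r(\theta).\tag{9}$$

The function $r$ takes finitely many values, so a minimizer exists. In the two-sided case, the restriction $\hat d\le1$ aligns the signs of the candidates, and $r(-\theta)=r(\theta)$.

For unrestricted directions, the set of minimizers is affine equivariant. In the regression case, it is invariant under strictly increasing transformations of the response.

## 3. Fisher Consistency and Error Bound

Let $(X,Y)\sim H$ and $\theta_0=(\alpha,\beta)\in\Theta$. Write $U(x)$ and $V(y)$ for the population ranks of $\alpha^tx$ and $\beta^ty$. Define

$$\psi_b(x,x')=s_\alpha(x,x')\,E\left[s_\beta(Y,Y')+s_b(Y,Y')\mid X=x,\ X'=x'\right].$$

This measures how well the order given by $\alpha$ predicts the order of the responses, averaged over the directions $\beta$ and $b$. For $0<\lambda\le1$, we use the following conditions. Pointwise statements are required only for $x,x'$ outside a fixed null set.

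(i) The distribution of $\alpha^tX$ is continuous.

(ii) $\psi_b\ge0$ for every $b\in\mathcal B$.

(iii) There are symmetric measurable sets $I_\delta$ of pairs $(x,x')$, nonincreasing in $\delta\in(0,1]$, such that

$$\psi_b(x,x')\ge\lambda|U(x)-U(x')|\ \text{ on }I_\delta\quad\text{whenever }d_Y(\beta,b)\le\min(\delta,2/3),$$

$$E\left[\tfrac12|s_\alpha-s_a|\,1_{I_\delta}(X,X')\right]\ge\delta/2\quad\text{whenever }d_X(\alpha,a)=\delta.$$

In the regression case, we say that $H$ has *monotone dependence of strength $\lambda$ along $\theta_0$* if (i)–(iii) hold. In the two-sided case, we also require them with the roles of $(X,\alpha)$ and $(Y,\beta)$ exchanged.

Condition (iii) asks that at least half of the misordered pairs carry a signal proportional to their difference in rank. One can often let $I_\delta$ consist of all pairs. In the regression case, for instance, (ii) and (iii) follow from

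$$E[\operatorname{sign}(Y-Y')\mid X=x,X'=x']\ge\frac\lambda2\{U(x)-U(x')\}\quad\text{for }\alpha^tx>\alpha^tx'.$$

Section 5 verifies the conditions in four families of models.

Under these conditions, (1) is Fisher consistent for $\theta_0$. Taking expectations in (8) shows that $\tau(\alpha^tX,\beta^tY)-\tau(a^tX,b^tY)$ is the sum of $\frac12E[|s_\alpha-s_a|\psi_b]$ and its counterpart for $Y$. Both terms are nonnegative by (ii). If $L(\theta)>0$, choose the sign of $\theta$ so that $d(\theta,\theta_0)\le1$. The term belonging to the larger of $d_X$ and $d_Y$ is then positive by (iii). So (9) has the same target as the maximum Kendall association estimator.

The main result follows. Its proof is in the Supplementary Materials below.

**Theorem 1.** *Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a distribution with monotone dependence of strength $\lambda$ along $\theta_0\in\Theta$. Let $0<\eta<1/2$. With probability at least $1-\eta$, the following holds simultaneously for all $\varepsilon\in[0,1]$ and all datasets obtained by replacing at most $\varepsilon n$ of the observations. Every minimizer in (9) satisfies*

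$$L(\hat\theta)\le\frac C\lambda\left(\sqrt{\frac{\nu+\log(1/\eta)}n}+\varepsilon\right),\tag{10}$$

*where $C$ is a universal constant.*

Taking $\nu=p+1$ gives (3). Two further consequences are immediate.

First, suppose the data come from $(1-\varepsilon)H+\varepsilon Q$, where $H$ is as in Theorem 1 and $Q$ is arbitrary. Taking $\eta=n^{-2}$ and using the Borel–Cantelli lemma gives

$$\limsup_{n\to\infty}L(\hat\theta)\le C\varepsilon/\lambda\quad\text{almost surely}.$$

The maximum asymptotic bias is therefore at most linear in $\varepsilon$, with a slope that depends only on $\lambda$.

Second, suppose that $\mathcal A$ and $\mathcal B$ consist of the unit vectors with at most $k$ nonzero entries. Sauer's lemma gives $\nu\le Ck\log(ep/k)$, so (10) remains informative for $p\gg n$. This is the setting of sparse maximum association (Pfeiffer, Alfons, and Filzmoser 2023). No restricted eigenvalue condition is needed, because the loss concerns the induced rankings.

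## 4. Minimax Lower Bound

Let $H_a$ have density

$$1+\rho\,\{2\Phi(a^tx)-1\}\{2\Phi(y_1)-1\}\tag{11}$$

with respect to the standard normal distribution on $\mathbb R^{p+q}$. Both margins of $H_a$ are standard normal. By Proposition 1(b) below, $H_a$ has monotone dependence of strength $\rho/9$ along $a$ and the first coordinate direction of $Y$.

**Theorem 2.** *Let the directions be unrestricted, and let $0<\lambda\le1/18$, $\rho=9\lambda$, and $\varepsilon\in[0,1]$. For every estimator there are a unit vector $a$ and a randomized rule replacing at most $\varepsilon n$ observations of a sample from $H_a$ such that, with probability at least $1/3$, the loss is at least*

$$c\min\left\{1,\ \frac1\lambda\left(\sqrt{\frac{p+q}n}+\varepsilon\right)\right\}.$$

*Proof.* It suffices to obtain the two terms separately.

The density (11) is at least $1/2$, and $\Phi$ is Lipschitz with constant $(2\pi)^{-1/2}$. Hence

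$$\mathrm{KL}(H_a,H_{a'})\le\chi^2(H_a,H_{a'})\le\rho^2\|a-a'\|^2.$$

Put $R^2=\min\{1/4,(p-1)/(48n\rho^2)\}$. The ball of radius $R$ in $\mathbb R^{p-1}$ contains at least $8^{p-1}$ points $z$ at mutual distances at least $R/8$. The unit vectors $(\sqrt{1-\|z\|^2},z)$ have mutual Euclidean distances at most $4R$. Their mutual Kendall distances lie in $[R/(8\pi),1/3]$. By Fano's inequality, under one of these distributions the loss is at least $R/(16\pi)$ with probability at least

$$1-\frac{16n\rho^2R^2+\log2}{(p-1)\log8}\ge\frac12.$$

Since $p-1\ge(p+q)/4$, this gives the first term.

For the second term we use the usual two-point argument (see Chen, Gao, and Ren 2018). Let $\varepsilon>0$, and choose $a,a'$ with $d_X(a,a')=\min\{1/3,\varepsilon/(2\rho)\}$. By (4),

$$\mathrm{TV}(H_a,H_{a'})=\frac\rho2E|U_a(X)-U_{a'}(X)|\le\frac\varepsilon4.$$

By Markov's inequality, samples from $H_a$ and $H_{a'}$ can be coupled to differ in at most $\varepsilon n$ places with probability at least $3/4$. On that event, the adversary turns the first sample into the second. Under one of the two distributions, the loss is then at least $d_X(a,a')/2$ with probability at least $3/8$. ∎

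The second argument does not use normality. It applies to any absolutely continuous margins, with population ranks in place of $\Phi$ in (11). The term $\varepsilon/\lambda$ is thus unavoidable for each such pair of margins.

## 5. Examples

Let $P_X$ and $P_Y$ be any distributions under which $\alpha^tX$ and $\beta^tY$ are continuous. They may be singular, heavy-tailed, or partly discrete. For a copula density $\mathfrak c$, the *double-index model* is

$$dH(x,y)=\mathfrak c\{U(x),V(y)\}\,dP_X(x)\,dP_Y(y).\tag{12}$$

Its margins are $P_X$ and $P_Y$, and all dependence passes through the two projections.

**Proposition 1.** *Monotone dependence holds in each of the following models. Part (a) refers to the regression case, and parts (b)–(d) to either case.*

*(a) Model (2), where $F$ is strictly increasing, $e$ is independent of $X$, and $\alpha^tX$ has a density bounded by $K$. One can take $\lambda=1/\{2(1+K\sigma)\}$, where $\sigma$ is the length of any interval containing $e$ with probability at least $1/2$.*

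*(b) Model (12), if for some $\kappa>0$ and all $u>u'$ and $v>v'$,*

$$\mathfrak c(u,v)\mathfrak c(u',v')-\mathfrak c(u,v')\mathfrak c(u',v)\ge\kappa(u-u')(v-v').\tag{13}$$

*One can take $\lambda=\kappa/36$.*

*(c) Model (12) with a normal copula of correlation $0<\rho\le\bar\rho<1$. One can take $\lambda=c(\bar\rho)\rho$, where $c(\bar\rho)>0$ depends only on $\bar\rho$.*

*(d) An elliptical distribution with a nonsingular scatter matrix, a positive continuous density generator on $[0,\infty)$, and exactly one nonzero canonical correlation. Here $\theta_0$ consists of the normalized canonical vectors, and $\lambda>0$ depends on the distribution.*

Condition (13) is a quantitative form of total positivity. It holds whenever $\mathfrak c$ is smooth and both $\mathfrak c$ and $\partial_u\partial_v\log\mathfrak c$ are bounded below by positive constants. For the copula in (11), it is an equality with $\kappa=4\rho$. Part (d) includes the normal and multivariate $t$ models with $q=1$, for which Alfons, Croux, and Filzmoser (2017) computed efficiencies.

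In the transformation model of part (a), Theorem 1 gives

$$d_X(\hat\alpha,\alpha)\le C(1+K\sigma)\left(\sqrt{\frac{p+\log(1/\eta)}n}+\varepsilon\right).$$

The design and the error distribution enter only through $K\sigma$, a noise-to-signal ratio.

## 6. Conclusions

Under monotone dependence along one pair of continuous projections, the weighting vectors can be estimated with a parametric sampling error and a contamination error linear in $\varepsilon$. For $\lambda\le1/18$, the minimax rate in Kendall distance over this whole class is that of the parametric submodel (11). Unknown margins, an unknown form of dependence, and an unknown contamination level together cost only a constant factor.

Several questions remain. The search in (9) runs over $n^{O(p+q)}$ orderings, so practical algorithms are needed. The constants in the proofs are far from sharp, and we have not derived a limit distribution. An extension to several pairs of directions is also open.

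## Supplementary Materials

### S.1. Tools

For a vector $f$ and a matrix $w$, define the norms

$$\|f\|_n^2=\frac1n\sum_if_i^2,\qquad\|w\|^2=\frac1n\sum_i\Big(\sum_j|w_{ij}|\Big)^2.$$

Call a class of functions bounded by 2 *regular* if its $L_2(Q)$ covering number at radius $u\le1$ is at most $(C/u)^{C\nu}$ for every probability measure $Q$. Indicators of a VC class of dimension at most $\nu$ form a regular class (van der Vaart and Wellner 1996, Theorem 2.6.4). So do fixed Lipschitz combinations of a bounded number of such classes. This covers all classes of signs used below. It also covers their products with $1_{I_\delta}$, since nested sets have VC dimension at most one.

For a pseudometric space $(S,\varrho)$, Talagrand's functional is

$$\Gamma(S)=\inf\ \sup_{s\in S}\ \sum_{l\ge0}2^{l/2}\varrho(s,S_l).$$

The infimum is over subsets $S_l\subset S$ with $|S_0|=1$ and $|S_l|\le2^{2^l}$. We use three standard facts (Talagrand 2014, Chapter 2).

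(F1) $\Gamma(S)\le C\int_0^\infty\sqrt{\log N(S,u)}\,du$, where $N$ is the covering number.

(F2) Suppose $S$ is the image of a subset of a product of at most three spaces, under a map that is 1-Lipschitz for the sum of their pseudometrics. Then $\Gamma(S)$ is at most $C$ times the sum of their $\Gamma$-values.

(F3) In a Euclidean space, $\Gamma\{\operatorname{conv}(S\cup-S)\}\le C\{\Gamma(S)+\sup_{s\in S}\|s\|\}$.

Fact (F3) follows from the majorizing measure theorem, by which $\Gamma$ and the Gaussian width agree up to universal constants.

### S.2. Stability of the Weights

Call $(A,g)$ *$\delta$-admissible* if $n^{-2}\sum_{i,j}A_{ij}\le2\delta$ and $g\in[\delta/4,2\delta]^n$. By (6), such a pair satisfies

$$m_i\ge\delta/4,\qquad n^{-1}\sum_im_i\le3\delta.\tag{14}$$

For positive vectors $m$ and $m'$, put

$$\omega_i=\frac{|m_i-m_i'|}{\max(m_i,m_i')},\qquad\varrho(m,m')=\|\omega\|_n.$$

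This is a metric, because $\omega_i=1-\exp(-|\log m_i-\log m_i'|)$.

**Lemma 1.** *Let $(A,g)$ and $(A',g')$ be $\delta$-admissible, with solutions $(m,w)$ and $(m',w')$ of (5).*

*(a) If $A=A'$, then $\varrho(m,m')+\|w-w'\|\le20\|g-g'\|_n/\delta$.*

*(b) If $g=g'$, then $\varrho(m,m')+\|w-w'\|\le CJ^{1/4}$, where*

$$J=\frac1{n^2}\sum_{i,j}\left\{\frac{(A_{ij}-A'_{ij})_+}{m_i+m_j}+\frac{(A'_{ij}-A_{ij})_+}{m'_i+m'_j}\right\}.$$

*Proof.* Put $\Delta_i=m_i'-m_i$ and

$$P_{ij}=\frac{\min(A_{ij},A'_{ij})}n\left(\frac1{m_i+m_j}-\frac1{m'_i+m'_j}\right).$$

Then $n^{-1}\sum_{i,j}|w_{ij}-w'_{ij}-P_{ij}|=J$, and $P_{ij}(\Delta_i+\Delta_j)\ge0$. The quantity

$$\frac{\min(A_{ij},A'_{ij})\,|\Delta_i|}{n(m_i+m_j)(m_i'+m_j')}$$

is at most $w_{ij}|\Delta_i|/m_i'$ and at most $w'_{ij}|\Delta_i|/m_i$. Hence

$$|P_{ij}|\le(w_{ij}+w'_{ij})(\omega_i+\omega_j).\tag{15}$$

Subtracting the first identities in (6) gives

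$$\frac{g_i}{m_i}-\frac{g_i'}{m_i'}+\sum_j(w_{ij}-w_{ij}')=0.\tag{16}$$

(a) Here $w-w'=P$. Multiply (16) by $\Delta_i$ and sum over $i$. The terms in $P$ add up to $\sum_{i<j}P_{ij}(\Delta_i+\Delta_j)\ge0$. Therefore

$$\sum_i\Delta_i\left(\frac{g_i}{m_i}-\frac{g'_i}{m'_i}\right)\le0.$$

If $\Delta_i\ge0$, the $i$th summand equals

$$\frac{g_i\Delta_i^2}{m_im_i'}+\frac{(g_i-g_i')\Delta_i}{m_i'}\ \ge\ \frac\delta4\omega_i^2-|g_i-g_i'|\,\omega_i.$$

The same lower bound holds for $\Delta_i<0$ by symmetry. The Cauchy–Schwarz inequality now gives $\|\omega\|_n\le4\|g-g'\|_n/\delta$.

The matrix $w+w'$ is symmetric and nonnegative, with row sums at most 2. Its operator norm is thus at most 2, and (15) gives $\|w-w'\|\le4\|\omega\|_n$.

(b) Multiply (16) by $\operatorname{sign}\Delta_i$ and sum over $i$. Since $P_{ij}(\operatorname{sign}\Delta_i+\operatorname{sign}\Delta_j)\ge0$, we obtain

$$\frac1n\sum_i\frac{g_i|\Delta_i|}{m_im_i'}\le J.$$

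By the Cauchy–Schwarz inequality and (14),

$$\frac1n\sum_i\omega_i\le\left(\frac1n\sum_i\frac{|\Delta_i|}{m_im_i'}\right)^{1/2}\left(\frac1n\sum_i|\Delta_i|\right)^{1/2}\le\left(\frac{4J}\delta\cdot6\delta\right)^{1/2}\le5\sqrt J.$$

As $\omega_i\le1$, it follows that $\varrho(m,m')^2\le5\sqrt J$. By (15), also

$$n^{-1}\sum_{i,j}|w_{ij}-w'_{ij}|\le J+20\sqrt J.$$

The absolute row sums of $w-w'$ are at most 2, and $J\le2$. Hence $\|w-w'\|^2\le C\sqrt J$. ∎

### S.3. The Weights That an Adversary Can Induce

Write $A^a(x,x')=\frac12|s_\alpha(x,x')-s_a(x,x')|$. Fix points with $\alpha^tx_1<\dots<\alpha^tx_n$, and let $A^a$ also denote the matrix with entries $A^a(x_i,x_j)$.

Fix $0<\delta\le2$ and $\varepsilon\ge0$. A *configuration* consists of a direction $a\in\mathcal A$, a number $h\in(\delta/2,\delta]$, and points $\tilde x_1,\dots,\tilde x_n$, subject to two requirements. The set $O=\{i:\tilde x_i\ne x_i\}$ has at most $\varepsilon n$ elements, and the matrix $\tilde A_{ij}=A^a(\tilde x_i,\tilde x_j)$ satisfies $n^{-2}\sum_{i,j}\tilde A_{ij}\le h$.

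**Lemma 2.** *There is a universal $c_*\in(0,1/4]$ with the following property. If $\varepsilon\le c_*\delta$, there is a set $\mathcal W$ of weight matrices, determined by $x_1,\dots,x_n$, $\delta$, and $\varepsilon$, with $\Gamma(\mathcal W)\le C\sqrt\nu$. For every configuration, $\mathcal W$ contains a matrix $w(A^a,g)$, with $(A^a,g)$ $\delta$-admissible, that agrees with $w(\tilde A,h\mathbf 1)$ at all $i,j\notin O$.*

*Proof. Step 1: contamination acts as a change of $g$.* Take a configuration and put $\tilde m=m(\tilde A,h\mathbf 1)$. For every $i$, let $m_i$ be the unique positive solution of

$$1=\frac h{m_i}+\frac1n\sum_j\frac{A^a(x_i,\tilde x_j)}{m_i+\tilde m_j}.$$

Then $m_i\ge h$, and $m_i=\tilde m_i$ for $i\notin O$. Rearranging shows that $m$ solves (5) for the uncontaminated matrix $A^a$, with

$$g_i=h+\frac1n\sum_{j\in O}\left\{\frac{A^a(x_i,\tilde x_j)\,m_i}{m_i+\tilde m_j}-\frac{A^a(x_i,x_j)\,m_i}{m_i+m_j}\right\}.\tag{17}$$

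We have $|g_i-h|\le\varepsilon$ and $n^{-2}\sum A^a_{ij}\le h+2\varepsilon$. So $(A^a,g)$ is $\delta$-admissible, $m=m(A^a,g)$, and the weights agree outside $O$.

Let $\mathcal G$ be the set of vectors (17) arising from all configurations, with the norm $\|\cdot\|_n$. Put

$$\mathcal A_\delta=\Big\{a\in\mathcal A:n^{-2}\sum_{i,j}A^a_{ij}\le2\delta\Big\}.$$

Let $\mathcal M$ and $\mathcal W$ consist of all $m(A^a,g)$ and all $w(A^a,g)$ with $a\in\mathcal A_\delta$ and $g\in\mathcal G$. We give $\mathcal M$ the metric $\varrho$. Since $\mathcal M\subset[\delta/4,5]^n$, the value $\Gamma(\mathcal M)$ is finite.

*Step 2: dependence on the direction.* Define a bounded pseudometric on $\mathcal A_\delta$ by

$$\varrho_*(a,a')=\sup_{g\in[\delta/4,2\delta]^n}\left[\varrho\{m(A^a,g),m(A^{a'},g)\}+\|w(A^a,g)-w(A^{a'},g)\|\right].$$

Let $D_i=\sum_jA^a_{ij}$. Suppose $i<j$ and $A^a_{ij}>0$, so that $a^tx_j\le a^tx_i$. Each $l$ strictly between $i$ and $j$ satisfies $a^tx_l\le a^tx_i$ or $a^tx_l>a^tx_j$. Hence $A^a_{il}+A^a_{lj}\ge1/2$. Counting the pair $(i,j)$ as well, we get $D_i+D_j\ge(j-i)/2$.

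For $K\ge1$, consider the band $\{(i,j):0<|i-j|\le Kn\delta\}$. It has at most $2Kn^2\delta$ elements. A pair outside the band with $A^a_{ij}>0$ has a member whose $D$-value exceeds $Kn\delta/4$. Since $\sum_iD_i\le2n^2\delta$, there are at most $8n/K$ such indices. Row sums are at most one, so the total weight of ordered pairs outside the band is at most $16n/K$. Consequently, for any $a,a'\in\mathcal A_\delta$, these pairs contribute at most $32/K$ to $J$ in Lemma 1(b).

Apply regularity to the uniform measure on the pairs in the band. It divides $\mathcal A_\delta$ into at most $(CK)^{C\nu}$ cells, within each of which the band average of $|A^a_{ij}-A^{a'}_{ij}|$ is at most $K^{-2}$. If the band is empty, one cell suffices. By (14), for $a,a'$ in the same cell the band contributes at most

$$\frac2\delta\cdot2K\delta\cdot K^{-2}=\frac4K$$

to $J$. These estimates are uniform in $g$. By Lemma 1(b), each cell has $\varrho_*$-diameter at most $CK^{-1/4}$. Fact (F1) then gives $\Gamma(\mathcal A_\delta)\le C\sqrt\nu$. Combining this with Lemma 1(a) and (F2),

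$$\Gamma(\mathcal M)+\Gamma(\mathcal W)\le C\sqrt\nu+C\,\Gamma(\mathcal G)/\delta.\tag{18}$$

*Step 3: bounding $\Gamma(\mathcal G)$ in terms of $\Gamma(\mathcal M)$.* Let $\mathcal V$ be the set of vectors

$$\left(A^a(x_i,x)\,\frac{m_i}{m_i+\mu}\right)_{i\le n},\qquad a\in\mathcal A,\quad x\in\mathbb R^p,\quad m\in\mathcal M,\quad \mu\ge\delta/2.$$

We consider its three arguments $(a,x)$, $m$, and $\mu$ in turn. The functions $A^a(\cdot,x)$ form a regular class, so their vectors of values have $\Gamma\le C\sqrt\nu$. Changing $m$ to $m'$ changes coordinate $i$ by at most $\omega_i$. Changing $\mu$ to $\mu'$ changes it by at most $\min\{1,m_i|1/\mu-1/\mu'|\}$.

By (14), this last change has norm at most $(3|\delta/\mu-\delta/\mu'|)^{1/2}$. Since $\delta/\mu\in(0,2]$, the range of $\mu$ has $\Gamma\le C$ in that metric. Fact (F2) gives

$$\Gamma(\mathcal V)\le C\{\sqrt\nu+\Gamma(\mathcal M)\}.$$

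By (17),

$$\mathcal G\subset\{h\mathbf 1:\delta/2<h\le\delta\}+2\varepsilon\operatorname{conv}(\mathcal V\cup-\mathcal V).$$

Facts (F2) and (F3) give $\Gamma(\mathcal G)\le C\delta+C\varepsilon\{\sqrt\nu+\Gamma(\mathcal M)\}$. Substituting into (18),

$$\Gamma(\mathcal M)+\Gamma(\mathcal W)\le C\sqrt\nu+C(\varepsilon/\delta)\,\Gamma(\mathcal M).$$

For sufficiently small $c_*$, the last term is at most $\Gamma(\mathcal M)/2$. It is finite and can be subtracted from both sides. ∎

### S.4. A Deviation Inequality

Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed, and let $\mathcal F$ be a regular class of functions of two arguments. For a symmetric matrix $w$ with zero diagonal, put

$$N(w)=\sup_{f\in\mathcal F}\left|\frac1n\sum_{i<j}w_{ij}\{f(Z_i,Z_j)-Ef(Z_i,Z_j)\}\right|.$$

**Lemma 3.** *Let $\mathcal W$ be a nonrandom set of such matrices with $\|w\|\le1$, and let $z>0$. With probability at least $1-e^{-z^2}$,*

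$$\sup_{w\in\mathcal W}N(w)\le C\{\Gamma(\mathcal W)+\sqrt\nu+z\}/\sqrt n.$$

*Proof.* First fix any $w$, and put $\ell_i=\sum_j|w_{ij}|$. Select each unordered pair with $w_{ij}\ne0$ independently, with probability $|w_{ij}|/\{4\max(\ell_i,\ell_j)\}$. Keep the selected pairs that share no index with another selected pair. They form a random matching.

The selection probabilities at any one index sum to at most $1/4$. So the probability $\pi_{ij}$ of keeping a pair is at least $|w_{ij}|/\{8\max(\ell_i,\ell_j)\}$. Give a kept pair the coefficient $w_{ij}/\pi_{ij}$, and give all other pairs the coefficient zero. These coefficients have mean $w_{ij}$, and their squares sum to at most $64n\|w\|^2$.

For a fixed matching, the summands are independent. Apply symmetrization and Dudley's entropy bound, using regularity for the measure on the matched pairs with masses proportional to the squared coefficients. The expected supremum of the centered sum is then at most $C\sqrt{\nu n}\,\|w\|$. Averaging over the matching and using Jensen's inequality gives $EN(w)\le C\|w\|\sqrt{\nu/n}$.

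Changing $Z_i$ changes $N(w)$ by at most $4\ell_i/n$. The bounded differences inequality yields

$$P\left\{N(w)>C\|w\|(\sqrt\nu+u)/\sqrt n\right\}\le e^{-u^2},\qquad u>0.\tag{19}$$

Now take sets $\mathcal W_l$ that nearly attain $\Gamma(\mathcal W)$, and let $w^{(l)}$ be a point of $\mathcal W_l$ nearest to $w$. Let $l_0$ be the smallest integer with $2^{l_0}\ge\nu+z^2$. Apply (19) with $u=2^{1+l/2}$ to the members of $\mathcal W_{l_0}$ for $l=l_0$, and to all differences between members of $\mathcal W_l$ and $\mathcal W_{l-1}$ for $l>l_0$. The total failure probability is at most

$$\sum_{l\ge l_0}2^{2^{l+1}}e^{-4\cdot2^l}\le e^{-z^2}.$$

Since $N$ is a continuous seminorm, outside this event every $w\in\mathcal W$ satisfies

$$\sqrt n\,N(w)\le C2^{l_0/2}+C\sum_{l>l_0}2^{l/2}\|w^{(l)}-w^{(l-1)}\|\le C\{\sqrt\nu+z+\Gamma(\mathcal W)\}.\qquad∎$$

### S.5. Proof of Theorem 1

Put $r_n=\sqrt{\{\nu+\log(1/\eta)\}/n}$. The quantities $U_i=U(X_i)$ and $A^a_{ij}=A^a(X_i,X_j)$ refer to the uncontaminated sample. The quantities $\hat d$, $T$, and $r$ refer to the observed data. In the regression case, the second part of (7) vanishes, and all statements about that part are omitted.

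*Step 1: the good event.* Apply (19) with $w_{ij}=1/n$ for $i\ne j$, together with the Dvoretzky–Kiefer–Wolfowitz inequality. For some $\xi=Cr_n$, with probability at least $1-\eta/2$, the following hold for all $a$, $\delta'$, and $u\in[0,1]$:

$$\begin{aligned}&\Big|n^{-2}\sum_{i,j}A^a_{ij}-d_X(\alpha,a)\Big|\le\xi,\\&\Big|n^{-2}\sum_{i,j}A^a_{ij}1_{I_{\delta'}}(X_i,X_j)-E\big[A^a1_{I_{\delta'}}\big]\Big|\le\xi,\\&\big|n^{-1}\#\{i:U_i\le u\}-u\big|\le\xi,\end{aligned}\tag{20}$$

as well as their counterparts for $Y$. After at most $\varepsilon n$ replacements, it follows that

$$|\hat d(\theta_0,\theta)-d(\theta_0,\theta)|\le4\varepsilon+2\xi\quad\text{for all }\theta.\tag{21}$$

Set $c_0=1/38400$, $c_1=\min(c_*,c_0/32)$, and $\delta_0=C_1r_n/\lambda$. The universal constant $C_1$ is taken large, and in particular such that $\xi\le\delta_0/400$. Consider the scales $\delta=2^l\delta_0\le2$ for integers $l\ge0$, and put $\varepsilon_\delta=c_1\lambda\delta$.

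Condition on $X_1,\dots,X_n$ and label them by increasing $\alpha^tX_i$. There are almost surely no ties, by (i). The responses are conditionally independent, and $s_\alpha(X_i,X_j)=-1$ for $i<j$. The set $\mathcal W_\delta$ given by Lemma 2 for $\delta$ and $\varepsilon_\delta$ is now nonrandom.

Apply Lemma 3 to the kernels $-(s_\beta+s_b)$, with $z=c_2\lambda\delta\sqrt n$. Choosing first $c_2$ small and then $C_1$ large, we obtain

$$\sup_{w\in\mathcal W_\delta,\ b\in\mathcal B}\left|\frac1n\sum_{i<j}w_{ij}\left\{s_\alpha(s_\beta+s_b)-\psi_b(X_i,X_j)\right\}\right|\le\frac{c_0\lambda\delta}4,\tag{22}$$

except with probability $\exp(-c_2^2C_1^24^lnr_n^2)$. Conditioning on $Y_1,\dots,Y_n$ instead gives the counterpart of (22).

Since $nr_n^2\ge1+\log(1/\eta)$, these failure probabilities sum to at most $\eta/2$ for large $C_1$. From now on we work on the event where (20), (22), and their counterparts hold at all scales. This event depends only on the uncontaminated sample.

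*Step 2: the true parameter wins every distant comparison.* Fix a scale $\delta$ and a dataset with at most $\varepsilon_\delta n$ replacements. Let $\theta=(a,b)$ satisfy

$$\delta/2<h=\hat d(\theta_0,\theta)\le\min(\delta,1).$$

We show that $T(\theta_0,\theta)>0$.

Write $T=T_X+T_Y$ for the two parts of (7). Let $w=w(A^a,g)\in\mathcal W_\delta$ be the matrix supplied by Lemma 2, and let $m=m(A^a,g)$. Compare $T_X$ with the uncontaminated sum

$$n^{-1}\sum_{i<j}w_{ij}s_\alpha(s_\beta+s_b).$$

Their terms agree when neither observation was replaced. In each sum, the remaining terms total at most $2\varepsilon_\delta$ in absolute value, because both weight matrices have row sums at most one. By (22),

$$T_X\ge S_X-4\varepsilon_\delta-\frac{c_0\lambda\delta}4,\qquad S_X=\frac1n\sum_{i<j}w_{ij}\psi_b(X_i,X_j).\tag{23}$$

The same holds for $T_Y$, with a corresponding sum $S_Y$. All terms of $S_X$ and $S_Y$ are nonnegative by (ii).

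By (21), $d(\theta_0,\theta)$ is within $\delta/100$ of $h$. Suppose that $\delta'=d_X(\alpha,a)\ge d_Y(\beta,b)$. This is automatic in the regression case, and in the two-sided case the opposite inequality is handled symmetrically. Then

$$\delta'\ge0.245\,\delta,\qquad d_Y(\beta,b)\le\min(\delta',0.51).$$

By (iii) and (20), we have $\psi_b(X_i,X_j)\ge\lambda|U_i-U_j|$ on $I_{\delta'}$, and

$$n^{-2}\sum_{i,j}A^a_{ij}1_{I_{\delta'}}(X_i,X_j)\ge\delta'/2-\xi\ge\delta/10.\tag{24}$$

Call a pair *close* if $|U_i-U_j|\le\max(m_i,m_j)/480$. By (20) and (14), the number of close ordered pairs, divided by $n^2$, is at most

$$\frac2n\sum_i\left(\frac{m_i}{240}+2\xi\right)\le\frac\delta{40}+4\xi\le\frac\delta{20}.$$

Thus the pairs that are not close contribute at least $\delta/20$ to (24). Each such pair in $I_{\delta'}$ satisfies

$$w_{ij}\psi_b(X_i,X_j)\ge\frac{A^a_{ij}}{n(m_i+m_j)}\cdot\frac{\lambda\max(m_i,m_j)}{480}\ge\frac{\lambda A^a_{ij}}{960\,n}.$$

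Summing over unordered pairs gives $S_X\ge c_0\lambda\delta$. By (23) and its counterpart,

$$T(\theta_0,\theta)\ge c_0\lambda\delta-8\varepsilon_\delta-c_0\lambda\delta/2\ge c_0\lambda\delta/4>0.$$

*Step 3: conclusion.* Take any $\varepsilon$ and any dataset with at most $\varepsilon n$ replacements. Put

$$h_0=\max\{\delta_0,\ \varepsilon/(c_1\lambda)\}.$$

Every $h\in(h_0,1]$ lies in $(\delta/2,\delta]$ for one of the scales, and that scale has $\varepsilon\le\varepsilon_\delta$. Step 2 gives $r(\theta_0)\le h_0$. Hence $r(\hat\theta)\le h_0$.

In the regression case, $\hat d(\theta_0,\hat\theta)\le1$ automatically. In the two-sided case,

$$\hat d(\theta_0,\hat\theta)+\hat d(\theta_0,-\hat\theta)\le2,$$

so we can choose the sign of $\hat\theta$ to make $\hat d(\theta_0,\hat\theta)\le1$. This changes neither $r$ nor $L$.

By antisymmetry, at least one of $T(\theta_0,\hat\theta)$ and $T(\hat\theta,\theta_0)$ is nonpositive. Therefore

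$$\hat d(\theta_0,\hat\theta)\le\max\{r(\theta_0),r(\hat\theta)\}\le h_0.$$

By (21), $L(\hat\theta)\le h_0+4\varepsilon+2\xi$, which is (10). ∎

### S.6. Proof of Proposition 1

Condition (i) is clear in every part. The families in (b)–(d) are closed under exchanging $X$ and $Y$, so we check (ii) and (iii) only as stated. We may assume $\alpha^tx>\alpha^tx'$. Write $u=U(x)$ and $u'=U(x')$.

(a) Put $\Delta=\alpha^t(x-x')$. Since $e-e'$ is symmetric,

$$\psi_1=2E\operatorname{sign}(\Delta+e-e')\ge2P(|e-e'|<\Delta).$$

Cover the interval of length $\sigma$ by $k\le1+\sigma/\Delta$ disjoint half-open intervals of length $\Delta$. By the Cauchy–Schwarz inequality, $e$ and $e'$ fall in the same one with probability at least $1/(4k)$. Since $u-u'\le\min(1,K\Delta)$,

$$\psi_1\ge\frac1{2(1+\sigma/\Delta)}\ge\frac{u-u'}{2(1+K\sigma)}.$$

Let $I_\delta$ consist of all pairs.

(b) Let $E_0$ denote expectation for independent $Y,Y'\sim P_Y$, with ranks $V,V'$. Put $B=\frac12|s_\beta-s_b|$, so that $E_0B=d_Y(\beta,b)$. Let $D$ be the left side of (13) at $(u,u',V,V')$. Symmetrizing in $Y,Y'$ and using $D=s_\beta|D|$ gives

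$$\psi_b=\tfrac12E_0[(s_\beta+s_b)D]=E_0[(1-B)|D|]\ge0.\tag{25}$$

We have $P(|V-V'|\le z)\le2z$. So if $E_0B\le2/3$, then

$$E_0[(1-B)|V-V'|]\ge\int_0^{1/6}(1/3-2z)\,dz=1/36.$$

Hence $\psi_b\ge\kappa(u-u')/36$. Again let $I_\delta$ consist of all pairs.

(c) Put $\sigma^2=1-\rho^2$, $\bar\sigma^2=1-\bar\rho^2$, and

$$z=(\Phi^{-1}(u),\Phi^{-1}(u')),\qquad W=(\Phi^{-1}(V),\Phi^{-1}(V')).$$

The conditional law of $(Y,Y')$ has density

$$\Lambda=\sigma^{-2}\exp\left\{\frac{\|W\|^2}2-\frac{\|W-\rho z\|^2}{2\sigma^2}\right\}$$

with respect to $P_Y\otimes P_Y$. Exchanging $W_1$ and $W_2$ multiplies $\Lambda$ by $\exp\{-\rho(z_1-z_2)(W_1-W_2)/\sigma^2\}$. So (25) holds again, which proves (ii).

We have $1-e^{-y}\ge\min(y,1)/2$ for $y\ge0$, and $u-u'\le\min(1,z_1-z_2)$. For every $\gamma\in(0,1]$, (25) therefore gives

$$\psi_b\ge\rho\gamma(u-u')\,E_0\big[(1-B)\Lambda\,1\{W_1-W_2\ge\gamma\}\big].\tag{26}$$

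Let $I_\delta=\{\|z\|\le R_\delta\}$, with $R_\delta^2=2\log(2/\delta)$. Its complement has probability $\delta/2$, which gives the second requirement in (iii). For the first requirement, assume that $\|z\|\le R_\delta$ and $E_0B\le\min(\delta,2/3)$.

Consider the event

$$G=\{\|W-\rho z\|\le2\sigma,\ \ (W_1-\rho z_1)-(W_2-\rho z_2)\ge\sigma\}.$$

Its conditional probability $E_0[\Lambda1_G]$ is a universal constant $c_3>0$. On $G$, we have $W_1-W_2\ge\bar\sigma$. Moreover,

$$E_0[B\Lambda1_G]\le2\bar\sigma^{-2}\exp\left\{\frac{(\bar\rho R_\delta+2)^2-R_\delta^2}2\right\}.$$

This is at most $c_3/2$ when $\delta\le\delta_1$, for some $\delta_1\in(0,1)$ depending only on $\bar\rho$. For these $\delta$, (26) with $\gamma=\bar\sigma$ proves the claim.

For $\delta>\delta_1$, choose universal constants $R$ and $\gamma$ such that $\{\|W\|\le R,\ |W_1-W_2|\ge\gamma\}$ has probability at least $5/6$ under $P_Y\otimes P_Y$. By symmetry,

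$$E_0[(1-B)1\{\|W\|\le R,\ W_1-W_2\ge\gamma\}]\ge1/12.$$

On this event, $\Lambda\ge\exp\{-(R+R_{\delta_1})^2/(2\bar\sigma^2)\}$. So (26) proves the claim here too.

(d) The conditions for unrestricted directions are affine invariant. We may therefore center and whiten both vectors, and take $\alpha$ and $\beta$ to be the first coordinate directions. Let $\rho$ be the nonzero canonical correlation and $\sigma^2=1-\rho^2$. Then

$$Y=\rho(\alpha^tX)\beta+Me,\qquad M=\operatorname{diag}(\sigma,1,\dots,1),$$

where $(X,e)$ is spherical.

Given $X=x$ and $X'=x'$, the vector $e-e'$ is spherical. Let $\zeta$ be its first coordinate, and put $\Psi(y)=E[\operatorname{sign}(y+\zeta)\mid x,x']$. This function is odd and nondecreasing. With $\Delta=\alpha^t(x-x')$,

$$\psi_b=\Psi(\rho\Delta/\sigma)+\Psi(\rho\Delta b_1/\|Mb\|).$$

Since $\|Mb\|\ge\sigma$, this is nonnegative. If $d_Y(\beta,b)\le2/3$, then $b_1\ge-1/2$, and so

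$$\psi_b\ge P\left\{\frac{\rho\Delta}{2\sigma}<|\zeta|<\frac{\rho\Delta}\sigma\ \Big|\ x,x'\right\}.\tag{27}$$

Let $f_X$ be the density of $X$. For every $\delta$, take $I_\delta=I$, the set on which $\|x\|$, $\|x'\|$, $f_X(x)$, and $f_X(x')$ are all at most $R$. Choose $R$ so that $P(I)\ge1/2$. The set $I$ is invariant under a common orthogonal transformation of $x$ and $x'$. Given $I$, the direction of $X-X'$ is therefore uniform, and $E[A^a1_I]=P(I)\,d_X(\alpha,a)$. This is the second requirement in (iii).

The generator $\phi$ is positive and continuous. Hence the conditional densities of $e$, $e'$, and $\zeta$ are bounded below on compact sets, uniformly over $I$. By (27), $\psi_b$ is at least a positive multiple of $\Delta$ on $I$.

Finally, $p+q\ge3$, so each coordinate of $X$ or $Y$ has a density bounded by a multiple of

$$\int_0^\infty\phi(y^2)\,y^{p+q-2}\,dy<\infty.$$

Thus $u-u'$ is at most a multiple of $\Delta$, and the first requirement in (iii) follows. ∎
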